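# Exponential repetition in a Sequential Monte Carlo sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that on the square grid, large-sample repetition in the Sequential Monte Carlo (SMC) redistricting sampler is exponential in the number of districts, at a rate that does not depend on the resolution. The uniform model of descent predicts linear growth. The variance in the sampler's central limit theorem is also exponential. For districts of fixed size, a run with subexponentially many particles almost never finishes.

**Keywords:** Sequential Monte Carlo, redistricting, spanning trees, particle genealogies.

## 1. Introduction

The SMC sampler of McCartan and Imai (2023) builds redistricting plans one district at a time. It keeps $S$ partial plans, called *particles*. A new particle picks a parent, draws a uniform spanning tree of the parent's unassigned territory, and cuts off a subtree of the right population. Parents are picked with replacement, so many final plans inherit the same early districts. Ensembles made this way are used as evidence in court, where their repetition has been disputed.

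Cannon, DeFord and Duchin (2024) analyzed the model in which parents are picked uniformly. With $k$ districts and large $S$, it predicts that a surviving initial district appears in about $k/2$ plans. Their experiments found much more. For $k=18,42,52,63$ the predicted repetitions were about $9,22,27,32$, and the observed ones were about $18,122,519,785$. They suspected the weights and geographic bottlenecks, and asked what happens on realistic graphs. We take up this question for the algorithm itself, on the square grid.

Let $G$ be the $N\times N$ grid, with vertex set $V$ and $n=N^2$ vertices of population one. Put $m=n/k$ and fix a tolerance $0<\delta<1/3$. A *district* is a connected set whose size is within $\delta m$ of $m$. A *partial plan* is a sequence $\sigma=(D_1,\dots,D_t)$ of disjoint districts whose *remainders* $R_s=V\setminus(D_1\cup\dots\cup D_s)$ are all connected. Write $\tau$ for the number of spanning trees, $\partial_RD$ for the set of edges from $D$ to $R\setminus D$, and

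$$\kappa_R(D)=\frac{\tau(D)\,\tau(R\setminus D)}{\tau(R)} .$$

Generation $0$ consists of empty plans of weight one. Given generation $t$, with weights $w_a$ and remainders $R^a$, the $S$ particles of generation $t+1$ are independent. Each extends particle $a$ by a district $D\subset R^a$ with probability proportional to

$$w_a\,\kappa_{R^a}(D)\,|\partial_{R^a}D|, \tag{1}$$

and receives weight $1/|\partial_{R^a}D|\in[1/(6m),1]$. The algorithm samples (1) by rejection, so it runs forever if no particle can be extended. This is the McCartan–Imai algorithm with $\rho=\alpha=1$ and enough candidate cut edges for their splitting formula to be exact. It also requires the remainder to have a feasible population. That condition is automatic for $t\le k/2$, and our estimates concern only those generations.

The weighted generation $t$ approximates the *intermediate target* $\pi_t=W/Z_t$, where

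$$W(\sigma)=\prod_{s\le t}\kappa_{R_{s-1}}(D_s)=\frac{\tau(R_t)\prod_{s\le t}\tau(D_s)}{\tau(G)},\qquad Z_t=\sum_{\sigma\text{ of length }t}W(\sigma).$$

A run also gives the standard unbiased estimate $\hat Z_t$ of $Z_t$, recalled in Section 2.4.

Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. We assume that $m$ and $k$ exceed such a constant. No relation between $m$ and $k$ is assumed.

### 1.1. Motivating questions

Let $A_t$ be the number of particles in generation $t$ with a descendant in the final sample, with $A_t=0$ if the run does not finish. The average repetition of a surviving initial district is $S/A_1$.

**Question 1 (Ancestor extinction).** Is the excess over the uniform model a bounded factor, or a different order of growth?

**Theorem 1.1.** *There are generations $ck\le j<i\le k/2$ such that for every $S$, with probability at least $1-3e^{-ck}$, one of the following holds:*

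*(a) $A_j\le 12m\,e^{-ck}S$;*

*(b) $\hat Z_t\le e^{-ck}Z_t$ for $t=j$ or $t=i$.*

*In particular,*

$$\limsup_{S\to\infty}\frac{\mathbb E A_1}{S}\le\limsup_{S\to\infty}\frac{\mathbb E A_j}{S}\le 15m\,e^{-ck}.$$

In the limit where the uniform model gives repetition about $k/2$, the true repetition is therefore at least $e^{ck}/(15m)$. Whole blocks of $ck$ districts are repeated this often.

**Question 2 (Convergence guarantees).** How large is the variance $V_{\rm SMC}(h)$ in the sampler's central limit theorem?

After its final reweighting, the sampler targets a law $\Pi$ on complete ordered plans. We allow any $\Pi$ that depends on the first $\lfloor k/2\rfloor$ districts only through the set they form. This covers every energy function applied in the final weights, with the exact labeling correction or without one.

**Theorem 1.2.** *For at least $cn$ vertices $x$, the following holds. If $h$ is the indicator of any property of the district containing $x$, and $p=\Pi(h)$, then*

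$$V_{\rm SMC}(h)\ge p^2(1-p)^2\,e^{ck}/m .$$

Independent sampling has variance $p(1-p)$.

**Question 3 (Bottlenecks).** How many particles are needed to produce even one plan?

**Theorem 1.3.** *For every $S$, a run finishes with probability at most $17mS\exp(-k/m^{C})$.*

For fixed district size, exponentially many particles are necessary. A superpolynomial number is still necessary when $m$ is a small power of $k$.

We know of no earlier published bound of any of these three kinds for this sampler on grids. General results on particle genealogies assume bounds on the weights or transition kernels, and give behavior like that of the uniform model (Jacob, Murray and Rubenthaler, 2015; Koskela et al., 2020). Lower bounds for particle methods are known for high-dimensional observations (Snyder et al., 2008) and for designed instances (Golowich et al., 2026). In redistricting, Charikar et al. (2022) and Gold (2026) prove exponential lower bounds for recombination chains, using designed graphs or starting plans. Here the graph is the plain grid, and the sampler creates the obstructions itself. O'Sullivan, Imai and McCartan (2026) note that SMC can reach partial plans that cannot be split, and prove that the probability of getting stuck vanishes as $S\to\infty$. Theorem 1.3 shows how large $S$ must be.

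The idea behind Theorems 1.1 and 1.2 is that the intermediate targets are incompatible. Some districts nearly enclose a pocket that is very easy to cut off. Under each $\pi_t$, almost all such pockets are already filled. But $\pi_i$ does not favor any order for a district and its pocket, so in the first $j$ districts of a draw from $\pi_i$ many pockets are open. The particles that matter at time $i$ thus descend from particles that are exponentially rare at time $j$. This resembles Widom's (1966) observation that random sequential packing differs from equilibrium packing. The insertion of local patterns follows Kesten (1963). Steering dual random walks along prescribed curves was used for redistricting by Cannon, Pegden and Tucker-Foltz (2024).

## 2. Structure of partial plans

### 2.1. Setup

We use three facts about uniform spanning trees (Wilson, 1996; Feder and Mihail, 1992; Lyons and Peres, 2016, Chapters 4 and 10).

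- *Wilson's algorithm.* The branches of the tree can be generated one after another as loop-erased random walks, each stopped on the part already built.
- *Negative correlation.* For disjoint edge sets $E,E'$, the events that the tree contains $E$ and that it contains $E'$ are negatively correlated. The same holds with "avoids" in place of "contains."
- *Domination.* If $R\subset V$ is connected, the trees of $G$ and $R$ can be coupled so that every edge of the first that lies in $R$ belongs to the second.

**Lemma 2.1.** *Suppose $R_1$, $R_2$ and $R_1\cap R_2\neq\emptyset$ are connected, and no edge joins $R_1\setminus R_2$ to $R_2\setminus R_1$. Then*

$$\tau(R_1\cap R_2)\,\tau(R_1\cup R_2)\le\tau(R_1)\,\tau(R_2).$$

*In particular, $\kappa_{R'}(D)\le\kappa_R(D)$ for connected sets $R'\subset R$ whenever $R'$ contains $D$ and its neighbors.*

*Proof.* Put $I=R_1\cap R_2$. For $a=1,2$, choose a spanning tree of the graph $R_a$ with $I$ contracted. Let $E_a$ be the set of all other edges of $R_a$ that touch $R_a\setminus I$. The sets $E_1,E_2$ are disjoint. The numbers of spanning trees of $R_1\cup R_2$ that avoid $E_1$, $E_2$ and both are $\tau(R_2)$, $\tau(R_1)$ and $\tau(I)$. Now apply negative correlation. For the last claim take $R_1=R'$ and $R_2=R\setminus D$, noting that there is nothing to prove if $R'\setminus D$ is disconnected. ∎

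We call vertices of the dual lattice *sites*, and measure distances in the maximum norm. The planar dual $G^*$ has one vertex $o$ representing all sites outside $G$. For a graph $\Gamma$, write $\Gamma/K$ for the result of identifying the vertices of $K$. A division of $R$ into connected sets $D$ and $R\setminus D$ corresponds to a simple cycle $\gamma$ in $R^*$, and

$$\kappa_R(D)=\tau(R^*/\gamma)/\tau(R^*).$$

We also write $\kappa_R(\gamma)$ for this quantity.

An *ear* of $K$ is a path $\beta=(v_0,\dots,v_q)$ with both ends in $K$, possibly equal, and distinct interior vertices outside $K$. Its *mass* is

$$\mu_K(\beta)=\frac{\tau(\Gamma/(K\cup\beta))}{\tau(\Gamma/K)} .$$

By Wilson's algorithm, this is the probability that a walk from $v_1$, stopped on $K$, has loop erasure $(v_1,\dots,v_q)$.

**Lemma 2.2 (Ears).** *Let $s$ be large, let $Q$ be a rectangle of diameter at most $1000s$, and let $Q^+$ be its $2s$-neighborhood. Suppose that the walk on $\Gamma$ is the dual lattice walk until it hits $K$ or leaves $Q^+$.*

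*(a) The ears of $K$ that start in $Q$ and have diameter at least $2s$ have total mass at most $C$.*

*(b) Suppose $K=X\sqcup Y$, and $Q$ contains $u$ disjoint lattice segments of length at most $w$, each joining $X$ to $Y$. Then the ears from $Y$ to $X$ within $Q^+$ have total mass at least $u/w-C$.*

Put $\ell=\lceil10\sqrt m\rceil$. Fix $b$ square subgrids of side $\ell$, called *boxes*, at distance at least $100\ell$ from each other and from the boundary of $G$. We can arrange that $ck\le b\le k$. In a box $B$, use coordinates with origin at a central vertex and unit of length $\sqrt m$.

Let $P\subset[-3,3]^2$ be a simple closed polygon with horizontal and vertical sides. Take $\eta\le1/2$ small enough that its $\eta$-neighborhood is an annulus. An *$\eta$-copy* of $P$ is the set of vertices inside a simple dual cycle that goes around this annulus.

**Lemma 2.3 (Cycles).** *(a) For large $s$, the cycles of $G^*$ that avoid $o$, meet a given square of side $s$, and have diameter in $[s,2s)$ satisfy $\sum\kappa_G(\gamma)\le C$.*

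*(b) For $m\ge m_0(P,\eta)$, the $\eta$-copies $D$ of $P$ satisfy $\sum\kappa_B(D)\ge a(P,\eta)>0$.*

Both lemmas are proved in Appendix A, and their constants $C$ are absolute. The measure on cycles in Lemma 2.3 has been studied by Kassel, Kenyon and Wu (2015) and by Benoist and Dubédat (2016). We need only these crude bounds.

### 2.2. Counting partial plans

Until the end of Section 2 we allow partial plans of any length, provided that the remainder has more than $2m$ vertices. This changes nothing for $t\le k/2$. A *configuration* is the unordered set of districts of a partial plan. An order of it is *valid* if all its remainders are connected. The weight $W$ depends only on the configuration.

A spanning forest of $G$ with $p+1$ trees is dual to a connected spanning subgraph of $G^*$ with $p$ independent cycles. Repeatedly deleting leaves other than $o$ reduces this subgraph to its *core* $H$. The faces of $H$ correspond to the trees, and exactly $\tau(G^*/H)$ forests have core $H$.

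Put $r=\sqrt m/2$. Let $\mathcal H_p$ be the set of cores with $p$ independent cycles in which every cycle has diameter at least $r$. A cycle through $o$ is measured as a lattice path between boundary sites. A cycle of diameter less than $r$ has at most $r^2=m/4$ vertices on one side. Hence every forest that spans the districts and remainder of a configuration of size $p$ has its core in $\mathcal H_p$. The core determines the configuration, because the remainder is its largest face.

An *arc* of $H$ is a maximal path whose interior vertices have degree two and differ from $o$. By Euler's formula, a core with $p\ge1$ has fewer than $3p$ arcs.

**Lemma 2.4.** *We have*

$$M_p:=\sum_{H\in\mathcal H_p}\frac{\tau(G^*/H)}{\tau(G)}\le\frac{(Ck)^p}{p!},$$

*and consequently $Z_t\le(Ck)^t$.*

*Proof.* Let $H\in\mathcal H_p$ with $p\ge1$. The face degrees, counted in arcs, sum to less than $6p$. So more than $p/2$ faces have degree at most $11$. The boundary of each such face contains a cycle, and one arc of that cycle has diameter at least $r/11$. An arc borders at most two faces. Therefore at least $p/4$ arcs of $H$ lie on cycles and have diameter at least $r/11$.

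Delete one such arc $\beta$. There are two cases.

In the first, what remains is a core $H_0\in\mathcal H_{p-1}$, and $\beta$ is an ear of $H_0$. Cover the grid by $O(k)$ squares of side $r$. Lemma 2.2(a) shows that, for fixed $H_0$, the total mass of the possible $\beta$ is at most $Ck$.

In the second, $\beta$ is a cycle attached by a single arc to a core $H_0\in\mathcal H_{p-1}$. Fix $H_0$ and $\beta$, and sum $\tau(G^*/H)$ over the attaching arc. The result is the number of spanning trees of $G^*$ with $H_0$ and $\beta$ contracted to two separate vertices. Apply negative correlation to a spanning tree of $H_0$ and to $\beta$ minus one edge. This bounds the result by $\tau(G^*/H_0)\kappa_G(\beta)$. Summing Lemma 2.3(a) over squares and over $s=r,2r,4r,\dots$ gives

$$\sum_\beta\kappa_G(\beta)\le Cn/r^2\le Ck.$$

Together the two cases give $(p/4)M_p\le CkM_{p-1}$, and $M_0=1$. Finally, $Z_t\le t!\,M_t$. ∎

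A few long, thin districts could meet every box. The next lemma shows that this is costly.

**Lemma 2.5 (Room).** *There is $\varepsilon=\varepsilon(\delta)\in(0,1/2)$ such that the configurations with at most $\varepsilon k$ districts that meet more than $b/2$ boxes have total weight at most $e^{-k}$.*

*Proof.* We choose a small constant $\theta$ first, and then $\varepsilon$. Let $B^+$ be the $30\ell$-neighborhood of a box $B$. These neighborhoods are disjoint.

Take a configuration as in the statement. Districts of diameter less than $100\ell$ meet at most $\varepsilon k$ boxes in all. At most $\varepsilon k/\theta$ boxes have more than $\theta\ell^2$ district vertices in $B^+$. For small $\varepsilon$, there are therefore $q=\lceil b/4\rceil$ boxes $B$, each met by a district $D$ of diameter at least $100\ell$ with $|D\cap B^+|\le\theta\ell^2$.

Fix a core $H$ for the configuration, and one of these boxes. There is a path in $D$ that starts in $B$, does not cross $H$, and travels distance $10\ell$. After a rotation, a subpath $\zeta$ crosses a vertical strip of width $10\ell$ while staying in a horizontal band of height $20\ell$. Let $Y$ be the set of vertices of $H$ in the strip above $\zeta$, and let $X$ be all other vertices of $H$. Let $Q$ consist of the middle $2\ell$ dual columns of the strip, over the band extended by $\ell$ in each direction.

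Put $w=\lceil\theta\ell\rceil$. For at least $\ell$ of these dual columns, the primal column immediately to the left contains at most $w$ vertices of $D\cap B^+$. Each maximal run of $D$-vertices in that primal column lies beside a dual segment with both ends in $H$. The path $\zeta$ crosses the dual column an odd number of times, always within such segments. One segment is therefore crossed an odd number of times. It lies in $Q$, joins $X$ to $Y$, and has length at most $w$. By Lemma 2.2(b) with $s=\ell$, the ears from $Y$ to $X$ in $Q^+$ have total mass at least

$$\Lambda=\frac1{2\theta}-C .$$

Add one such ear in each of the $q$ boxes. The bounds multiply, since they concern disjoint regions. No path of $H$ within the strip joins the two sides of $\zeta$. So any cycle using a new ear has diameter at least $\ell$, and the enlarged core belongs to some $\mathcal H_p$. The new ears are arcs of the enlarged core, which therefore arises in at most $2^{3p}$ ways. By Lemma 2.4, the total weight in question is at most

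$$\Lambda^{-q}\sum_p8^pM_p\le\Lambda^{-q}e^{Ck}.$$

Since $q\ge ck$, this is at most $e^{-k}$ for small $\theta$. ∎

### 2.3. Bottlenecks

We now construct districts, called *traps*, that nearly enclose a pocket. A *filler* is a district occupying the pocket.

**Lemma 2.6.** *There is an absolute constant $C_1\geq1$ with the following property. For every $L\ge1$ and all $m\ge m_0(L,\delta)$, a box $B$ has a family of traps $T$, each with a family $\mathcal F(T)$ of fillers, such that:*

*(i) $T$ and $F\in\mathcal F(T)$ are disjoint districts in $[-1,1]^2$, the origin lies in $F$, and $B\setminus T$, $B\setminus F$ and $B\setminus(T\cup F)$ are connected;*

*(ii) $a:=\sum_T\kappa_B(T)$ is at least a positive constant depending only on $L$ and $\delta$, and for every connected $R\supset B$,*

$$a\le\sum_T\kappa_R(T)\le C_1a;$$

*(iii) $\sum_{F\in\mathcal F(T)}\kappa_{R\setminus T}(F)\ge L$ for every such $R$ and every trap $T$.*

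*Proof.* Start with the square of area $2$ centered at the origin. Remove the *chamber* $[-\frac12,\frac12]^2$ and the *corridor* $[0,1]\times[-w,w]$, where $w$ is small. Let $P$ be the boundary of what remains. The traps are the $(w/4)$-copies of $P$. They have size $(1+O(w))m$, and Lemma 2.3(b) bounds $a$ from below.

Fix a trap $T$ with boundary cycle $\gamma$. Let $X$ and $Y$ be the parts of $\gamma$ below and above the horizontal axis. Every dual column of $Q=[0.59,0.61]\times[-2w,2w]$ meets both parts. Apply Lemma 2.2(b) with $s=\sqrt m/100$ lattice units. The ears from $Y$ to $X$ in $Q^+$ have total mass at least $1/(400w)-C$, which exceeds $L$ for small $w$.

Each such ear $\beta$ crosses the axis within the corridor, so it lies outside $T$. It divides the exterior of $\gamma$ into an unbounded part and a bounded part $F$. These sets $F$ are the fillers. The positive horizontal axis misses $\gamma$ and crosses $\beta$ an odd number of times. So $F$ contains the origin, and hence contains the chamber apart from a layer of width $w/4$. Also $T\cup F$ lies within $w/4$ of the outer square. Thus $|F|=(1+O(w))m$. Each of $T$, $F$ and $T\cup F$ is the inside of a simple dual cycle, which gives (i).

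In the dual of $R\setminus T$, the hole left by $T$ is a single vertex, and $\beta$ is a cycle through it. Hence $\kappa_{R\setminus T}(F)$ equals the mass of $\beta$. This gives (iii).

By Lemma 2.1, $\kappa_B(T)\le\kappa_R(T)\le\kappa_G(T)$. It remains to compare the two extremes, independently of $L$. Apply both parts of Lemma 2.3 to the $\frac12$-copies of the boundary of $[-2,2]^2$. At least one such copy $U$ satisfies $\kappa_G(U)\le C_1\kappa_B(U)$, with $C_1$ absolute. Every trap lies in $U$. Lemma 2.1 with $R_1=B\setminus T$ and $R_2=V\setminus U$ gives

$$\frac{\kappa_G(T)}{\kappa_B(T)}\le\frac{\kappa_G(U)}{\kappa_B(U)}\le C_1 .$$

This proves (ii). ∎

We use translates of the same families in all boxes. Call a box *empty*, *open* or *filled* if the set of districts meeting it is, respectively, $\emptyset$, $\{T\}$, or $\{T,F\}$ with $F\in\mathcal F(T)$. In any of these cases call it *clean*.

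By (i), deleting $T$, $F$ or both from a vertex set containing $B$ does not affect whether that set is connected. This has a useful consequence:

$$\text{The positions of the districts in clean boxes do not affect whether an order is valid.} \tag{2}$$

### 2.4. Limiting behavior

**Proposition 2.7 (Incompatible targets).** *There are $j,i$ with $ck\le j\le i/2$ and $i\le k/2$, and sets $E_j,E_i$ of partial plans of lengths $j,i$, such that:*

*(a) $\pi_j(E_j)\le e^{-ck}$ and $\pi_i(E_i)\le e^{-ck}$;*

*(b) membership in $E_i$ depends only on the configuration;*

*(c) for any configuration of size $i$ outside $E_i$, the first $j$ districts of a uniformly random valid order lie in $E_j$ with probability at least $1-e^{-ck}$.*

*Proof.* For $0<z\le1$, let $\nu_z$ give a partial plan of length $t$ the probability

$$\frac{z^tW(\sigma)}{t!\,\Xi(z)},\qquad\text{where }\ \Xi(z)=\sum_t\frac{z^tZ_t}{t!}\ge1 .$$

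Conditioned on length $t\le k/2$, this law is $\pi_t$. There are at most $2k$ possible lengths. If $t(z)$ is a most likely one, then

$$\pi_{t(z)}(E)\le2k\,\nu_z(E) \tag{3}$$

for every set $E$ of partial plans of that length.

*Step 1: choosing the generations.* Apply Lemma 2.3(b) to a square of area one, with $\eta$ small in terms of $\delta$. Every box then has a family of districts with $\sum\kappa_B\ge c$. Place at most one of these in each box. All orders are valid, so Lemma 2.1 gives

$$\Xi(z)\ge(1+cz)^b\ge e^{c_1zk}.$$

On the other hand, $z^tZ_t/t!\le(Czk/t)^t$ by Lemma 2.4. At $t=t(z)$ the left side is at least $e^{c_1zk}/(2k)$. It follows that

$$c_2zk\le t(z)\le C_2zk$$

for all $k$ large in terms of $z$, where $c_2\le C_2$ depend only on $\delta$.

Fix $z\le1$ with $C_2z\le\varepsilon$, where $\varepsilon$ comes from Lemma 2.5. Put $z'=c_2z/(2C_2)$, $i=t(z)$ and $j=t(z')$. Then

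$$ck\le j\le i/2,\qquad i\le\varepsilon k,\qquad j/i\ge p_0:=\frac{c_2^2}{2C_2^2}.$$

Only now do we choose $L\ge1$, large enough that

$$\frac{p_0z^2L}{48}\ge\frac{2C_1}{z'} . \tag{4}$$

Take the traps of Lemma 2.6, and put $u=\min(a,1/L)$. This is bounded below by a constant depending only on $\delta$.

*Step 2: the state of one box.* Let $y\in\{z,z'\}$. Under $\nu_y$, a configuration $\omega$ has probability proportional to $y^{|\omega|}W(\omega)$ times the fraction of its orders that are valid. By (2), that fraction does not depend on the states of the clean boxes.

Condition on a box being clean and on all districts outside it. Let $R$ be the remainder left by those districts. The states empty, open and filled have relative probabilities $1$, $x$ and $x'$, where

$$x=y\sum_T\kappa_R(T)\in[ya,\,C_1ya],\qquad x'=y^2\sum_T\kappa_R(T)\sum_{F}\kappa_{R\setminus T}(F)\ge yLx .$$

Therefore

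$$\mathbb P(\text{open})\le\min\Big(x,\frac1{yL}\Big)\le\frac{C_1u}{y},\qquad
\mathbb P(\text{filled})\ge\frac{yLx}{1+x+yLx}\ge\frac{y^2Lu}{3}. \tag{5}$$

Now condition on the set of clean boxes and on all districts outside them, and reveal the states one at a time. The bounds (5) hold at every step. So the number of open boxes is stochastically at most, and the number of filled boxes stochastically at least, a binomial variable with the corresponding parameter.

*Step 3: the two rare sets.* Let $E_i$ be the event that fewer than $z^2Lub/12$ boxes are filled. By Lemma 2.5, (3), (5) and the Chernoff bound,

$$\pi_i(E_i)\le2k\big(e^{-k}+e^{-z^2Lub/48}\big).$$

Put $\theta=p_0z^2Lu/48$, and let $E_j$ be the event that at least $\theta b$ boxes are open. By (4) and (5), the probability that a box is open under $\nu_{z'}$ is conditionally at most $\theta/2$. Hence

$$\pi_j(E_j)\le2k\,e^{-\theta b/6}.$$

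This proves (a) and (b).

*Step 4: reordering.* Fix a configuration outside $E_i$, with $f\ge z^2Lub/12$ filled boxes. By (2), in a uniform valid order their $2f$ districts occupy uniformly random distinct positions among $1,\dots,i$. A given trap comes among the first $j$, with its filler later, with probability

$$\frac{j(i-j)}{i(i-1)}\ge\frac{p_0}{2}.$$

In that case its box is open at time $j$. Exchanging two positions changes the number of such boxes by at most two. By Azuma's inequality for random permutations, that number is at least $p_0f/4\ge\theta b$, except with probability $e^{-cf^2/i}\le e^{-ck}$. This proves (c). ∎

*Proof of Theorem 1.1.* Let $\hat\pi_t$ be the weighted empirical law of generation $t$. Put $g(R)=\sum_D\kappa_R(D)|\partial_RD|$, summed over districts $D\subset R$. Indexing weights and remainders by generation, the estimate of $Z_t$ is

$$\hat Z_t=\Big(\frac1S\sum_aw_{t,a}\Big)\prod_{s<t}\Big(\frac1S\sum_aw_{s,a}\,g(R_s^a)\Big).$$

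We set $\hat Z_t=0$ if generation $t$ is never reached. By (1), the conditional expectation of $\hat Z_{t+1}\hat\pi_{t+1}(f)$ given the past is $\hat Z_t\hat\pi_t(f')$, where $f'(\sigma)=\sum_D\kappa_R(D)f(\sigma,D)$ and $R$ is the remainder of $\sigma$. Induction gives

$$\mathbb E\big[\hat Z_t\,\hat\pi_t(E)\big]=Z_t\,\pi_t(E). \tag{6}$$

Let $E'$ be the set of partial plans of length $i$ whose first $j$ districts do not lie in $E_j$. Given its configuration, a draw from $\pi_i$ has a uniform valid order. After reducing $c$, Proposition 2.7 therefore gives

$$\pi_j(E_j)\le e^{-3ck},\qquad\pi_i(E')\le2e^{-3ck}.$$

By (6) and Markov's inequality, with probability at least $1-3e^{-ck}$,

$$\hat Z_j\hat\pi_j(E_j)\le e^{-2ck}Z_j\quad\text{and}\quad\hat Z_i\hat\pi_i(E')\le e^{-2ck}Z_i .$$

If alternative (b) fails, both empirical probabilities are at most $e^{-ck}$. Weights differ by a factor of at most $6m$. So at most $6me^{-ck}S$ particles of generation $j$ lie in $E_j$, and at most that many of generation $i$ lie in $E'$. A surviving particle of generation $j$ either lies in $E_j$ or has a descendant in $E'$. Distinct particles have distinct descendants, so (a) holds.

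As $S\to\infty$, the law of large numbers gives $\hat Z_t\to Z_t$ in probability, so the probability of (b) tends to zero. Since $A_1\le A_j\le S$, the last claim follows. ∎

**Remark 2.8.** The limiting statement is not a consequence of runs failing to finish. Cutting a Hamiltonian path of $G$ into $k$ nearly equal pieces gives a valid plan. So the probability of finishing tends to one as $S\to\infty$.

## 3. Convergence guarantees and finite samples

### 3.1. The asymptotic variance

Rule (1) defines a Feynman–Kac particle system with multinomial resampling and potential $w\,g(R)$. Let $\eta_t$ be the limiting unweighted law of generation $t$, and let $\Pi_t$ be the law of the first $t$ districts under $\Pi$. The variance in the central limit theorem is (Chopin, 2004; Del Moral, 2004, Section 9.4)

$$V_{\rm SMC}(h)=\sum_{t=1}^{k-1}\ \sum_{\sigma\text{ of length }t}\frac{\Pi_t(\sigma)^2}{\eta_t(\sigma)}\big(\Pi(h\mid\sigma)-\Pi(h)\big)^2. \tag{7}$$

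For $t\le k/2$, $\eta_t(\sigma)$ is proportional to $W(\sigma)|\partial_{R_{t-1}}D_t|$. In particular $\eta_t\le6m\,\pi_t$.

*Proof of Theorem 1.2.* Take $j,i,E_j,E_i$ from Proposition 2.7, and call its constant $c_0$. Let $J_x$ be the event that $x$ lies in one of the first $j$ districts. These districts cover at least $c_0(1-\delta)n$ vertices. So at least $c'n$ vertices satisfy $\Pi(J_x)\ge c'$, where $c'=c_0(1-\delta)/2$. Fix such an $x$.

Under $\Pi$, the order of the first $i$ districts is uniform among valid orders, given their set. Proposition 2.7(c) shows that $E_j$ or $E_i$ occurs with probability at least $1-e^{-c_0k}$. Hence $\Pi_t(J_x\cap E_t)\ge c'/4$ for at least one $t\in\{j,i\}$.

On $J_x$, the first $t$ districts determine $h$, so $|\Pi(h\mid\sigma)-p|\ge p(1-p)$. Keep only the terms of (7) with $\sigma\in J_x\cap E_t$, and apply the Cauchy–Schwarz inequality:

$$V_{\rm SMC}(h)\ge p^2(1-p)^2\,\frac{\Pi_t(J_x\cap E_t)^2}{\eta_t(E_t)}\ge p^2(1-p)^2\,\frac{(c'/4)^2}{6m}\,e^{c_0k}.$$

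Reducing the exponent absorbs the constant. ∎

### 3.2. Runs that never finish

Call a district *fatal* if it belongs to no partition of $G$ into districts. A particle containing one can be extended for many generations, but it can never be completed.

**Lemma 3.1.** *The fatal districts satisfy $\sum\kappa_G(D)\ge k\,m^{-C}$.*

*Proof.* It suffices to find mass $m^{-C}$ in each box. Let $v$ be the origin. Let $K$ consist of the four sites around $v$, named NW, SW, SE and NE.

Choose three simple closed polygons in $[-3,3]^2$ that meet only at the origin and leave it along six distinct rays. The first two enclose *lobes* of area $2/3$, to the left and right of the origin. The third encloses both lobes, has area $7/3$, and has a notch reaching the origin from below.

We build three ears of $K$ along these polygons: $\beta_1$ from NW to SW, $\beta_2$ from NE to SE, and $\beta_3$ from SW to SE. Within a fixed large distance of $v$, prescribe their initial and final portions as lattice paths that are disjoint outside $K$. Beyond that distance, confine each to a tube around its polygon. In lattice units, the tube at a point $x$ has radius $\eta\min(|x-v|,\sqrt m)$. For small fixed $\eta$, the tubes are disjoint.

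Each tube can be traversed through a chain of $O(\log m)$ discs, each of radius comparable to the local width. A random walk passes from one disc to the next, within the tube, with probability bounded below. Thus the permitted choices for each ear have total mass at least $m^{-C}$, whatever the other two ears are. Also $\tau(G^*/K)/\tau(G)\ge4^{-3}$, by Wilson's algorithm.

The three ears and the edge from NW to NE form a simple cycle. Let $T$ be its inside. Multiplying the estimates gives $\sum\kappa_G(T)\ge m^{-C}$.

The set $T$ has size $(1+O(\eta))m$, so it is a district. Its complement contains two lobes of size $(2/3+O(\eta))m$, and the only neighbor of either lobe outside $T$ is $v$. Since $\delta<1/3$, for small $\eta$ each lobe is too small to contain a district. In a partition containing $T$, every district meeting a lobe must therefore contain $v$. One district would then contain both lobes, whose union is too large. So $T$ is fatal. ∎

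For a function $f(D,d)$ with values in $[0,1]$, define

$$\lambda_R(f)=\sum_D\kappa_R(D)\,|\partial_RD|\,f(D,|\partial_RD|).$$

This is the expected sum of $f$ over the districts that can be cut from a uniform spanning tree of $R$ by deleting one edge. In particular $\lambda_R(f)\le n$.

**Lemma 3.2.** *If $R$ is the remainder after $t\le k/2$ districts, then $|\lambda_R(f)-\lambda_V(f)|\le Cm^2t$.*

*Proof.* At most $6mt$ edges of $G$ are not contained in $R$. Under the domination coupling, the trees of $G$ and $R$ therefore differ in $O(mt)$ edges. Mark the endpoints of those edges, the vertices outside $R$, and the neighbors of those vertices. There are $O(mt)$ marks.

An unmarked district can be cut from one tree exactly when it can be cut from the other, and it has the same boundary in both graphs. In either tree, the districts that can be cut off and that contain a given vertex are nested, because each has fewer than half the vertices. So there are at most $2m$ of them for each mark. ∎

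*Proof of Theorem 1.3.* Call a particle *viable* if it has no fatal district. Let $\varphi_t$ be the share of the weight in generation $t$ carried by viable particles. We show that resampling cannot keep $\varphi_t$ from decaying.

Condition on generation $t$. Let $Y$ be the total weight of $S-1$ independent children drawn from (1), and put

$$\psi(d)=\frac1{6m}\,\mathbb E\Big[\frac{S/d}{1/d+Y}\Big]\in\Big[\frac1{36m^2},\,1\Big]\qquad(1\le d\le6m).$$

A child with boundary length $d$ receives an expected share $6m\psi(d)/S$ of the next generation's weight. The shares sum to one, so

$$\mathbb E[\varphi_{t+1}\mid\text{generation }t]=\frac{\sum_{a\text{ viable}}w_a\,\lambda_{R^a}(\psi\,\mathbf 1_{\text{not fatal}})}{\sum_aw_a\,\lambda_{R^a}(\psi)} .$$

By Lemma 3.1, $\lambda_V(\psi\,\mathbf 1_{\rm fatal})\ge\Delta:=k\,m^{-C_3}$ for a constant $C_3$. By Lemma 3.2, replacing any $R^a$ by $V$ changes the corresponding value of $\lambda$ by at most $\Delta/4$, as long as

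$$t\le t_*:=\lfloor k\,m^{-C_3-3}\rfloor .$$

For these $t$,

$$\mathbb E[\varphi_{t+1}\mid\text{generation }t]\le\varphi_t\,\frac{\lambda_V(\psi)-3\Delta/4}{\lambda_V(\psi)-\Delta/4}\le\varphi_t\Big(1-\frac{\Delta}{2n}\Big).$$

Since $\Delta/n=m^{-C_3-1}$ and $\varphi_0=1$, we obtain

$$\mathbb E\varphi_{t_*}\le\exp(1-k/m^C).$$

A run can finish only if generation $t_*$ contains a viable particle. In that case $\varphi_{t_*}\ge1/(6mS)$. Markov's inequality and $6e<17$ complete the proof. ∎

## 4. Discussion

**The excess repetition comes from the targets.** Proposition 2.7 concerns only the laws $\pi_t$. The weights enter the bounds of Theorems 1.1 and 1.2 through a single factor of order $m$, while the exponent comes from the mismatch between two generations. The bottlenecks that cause the mismatch are comparable in size to a district, so refining the grid does not remove them.

**Many short runs do not avoid the obstruction.** Theorem 1.3 is linear in $S$. By a union bound, it applies unchanged to any collection of runs with $S$ particles in total. Below the threshold, it is unlikely that any of them finishes.

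**The results have limits.** The constants are very small, and the theorems give no numerical threshold for a particular state. At arbitrary resolution and finite $S$, Theorem 1.1 is an alternative. We have not shown that a run with exponentially inaccurate normalizing constants must also have exponential repetition. Theorem 1.3 is informative only when $k$ exceeds a power of $m$. We have not treated tempered weights, $\rho\ne1$, or county constraints.

**Redrawing old districts changes the problem.** Our arguments use the fact that a district, once drawn, is kept. They do not cover the generalized sampler of O'Sullivan, Imai and McCartan (2026), which changes the intermediate targets and can interleave merge–split moves. Those authors report that such moves prevent stalling on large maps. Whether polynomially many particles and moves suffice on the grid is a natural next question.

## Appendix A. Random walk estimates

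Write $\Delta f(v)=\sum_{v'\sim v}(f(v')-f(v))$ for the lattice Laplacian.

*Proof of Lemma 2.2.* Let $Q_1$ be the $s$-neighborhood of $Q$. We first show that

$$\sum_{v\in K\cap Q_1}\ \sum_{v'\sim v}\mathbb P_{v'}\big(\text{the walk reaches distance }s\text{ from }v\text{ no later than it hits }K\big)\le C. \tag{8}$$

Cover $Q_1$ by a bounded number of squares of side $s/10$. Fix one of them, $Q_0$, and let $Q_0'$ be the concentric square of side $s$. Let $f(v)$ be the probability that the walk from $v$ leaves $Q_0'$ before hitting $K$. In $Q_0'$ we have $\Delta f=0$ off $K$, and $\Delta f(v)=\sum_{v'\sim v}f(v')$ on $K$.

Choose a smooth cutoff $\phi\ge0$, supported inside $Q_0'$ and equal to one on $Q_0$, with $|\Delta\phi|\le C/s^2$. The contribution of $Q_0$ to (8) is at most

$$\sum\phi\,\Delta f=\sum f\,\Delta\phi\le C.$$

This proves (8). An ear of diameter at least $2s$ reaches distance $s$ from its start, so (a) follows.

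For (b), let $f(v)$ be the probability that the walk from $v$ hits $Y$ before it hits $X$ or leaves $Q^+$. Choose a cutoff $0\le\phi\le1$, equal to one on $Q$ and supported in $Q_1$, with $\sum|\Delta\phi|\le C$. We have

$$\Delta(f^2)(v)=\sum_{v'\sim v}(f(v')-f(v))^2+2f(v)\Delta f(v),$$

and $f\Delta f$ vanishes on $Q_1\setminus Y$. Summation by parts gives

$$\sum_v\phi(v)\sum_{v'\sim v}(f(v')-f(v))^2\le C+2\sum_{v\in Y\cap Q_1}\ \sum_{v'\sim v}(1-f(v')).$$

Along each of the $u$ segments, $f$ changes from $0$ to $1$. By the Cauchy–Schwarz inequality, the left side is at least $2u/w$.

On the right, $1-f(v')$ is the probability of hitting $X$ first or leaving $Q^+$ first. The second possibility contributes at most $C$ in total, by (8). In the first, the edge $vv'$ followed by the loop-erased walk is an ear from $Y$ to $X$ within $Q^+$. This proves (b). ∎

*Proof of Lemma 2.3(a).* By Lemma 2.1, we may replace $G$ by a much larger concentric grid, so that its boundary plays no role. By symmetry, consider only cycles of width at least $s$. Sort them into a bounded number of classes according to the position of their bounding rectangle, to within $s/100$.

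For each class, fix two vertical strips of width $s/5$, at distance at least $s/3$ from each other, that every cycle in the class crosses from side to side. Fix sites $x$ and $y$ on the center lines of the strips, above all these cycles and within $O(s)$ of them.

With probability at least $c$, a walk from $x$ descends past the bottom of the cycle $\gamma$ without leaving its strip. It then hits $\gamma$. The same holds for $y$. Run Wilson's algorithm in $G^*/\gamma$, rooted at $\gamma$ and starting from $x$ and $y$. With probability at least $c^2$, the two branches lie in their respective strips.

In that event, the branches and one side of $\gamma$ form a path $\alpha$ from $x$ to $y$. The other side of $\gamma$ is an ear $\beta$ of $\alpha$, of diameter at least $s/3$, starting within $O(s)$ of $x$. The union $\alpha\cup\beta$ determines $\gamma$ and the branches. Hence, within the class,

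$$c^2\sum_\gamma\kappa_G(\gamma)\le\sum_\alpha\frac{\tau(G^*/\alpha)}{\tau(G^*)}\sum_\beta\mu_\alpha(\beta).$$

The inner sum is at most $C$, by Lemma 2.2(a). The outer weights sum to one, because a spanning tree contains exactly one path from $x$ to $y$. ∎

*Proof of Lemma 2.3(b).* Choose a segment $I$ in the interior of a topmost side of $P$. Take it short compared with $\eta$ and with its distance from the other sides. Let $w$ be much smaller than $|I|$.

Consider the following simple polygonal route. It begins at the left end $x$ of $I$, runs along $I$, and continues around $P$. Just before returning to $x$, it moves up by $w$ and runs parallel to $I$. It then goes straight up and out of $B$.

Start a walk on $B^*$ at a site nearest to $x$. By the invariance principle, with probability at least $c(P,\eta,w)>0$ it follows a fixed parametrization of this route to within $w/10$ until it hits the outer vertex. Its loop erasure $\alpha$ then has two parallel passes near $I$.

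Apply Lemma 2.2(b) to the two passes over the middle tenth of $I$, with $s=|I|\sqrt m/10$ lattice units. The ears joining the passes there have total mass at least $c|I|/w-C$. This exceeds one for small $w$.

The part of $\alpha$ between the ends of such an ear $\beta$ lies in the trace of the walk between the two passes. Together with $\beta$, it therefore forms a cycle that goes once around the $\eta$-neighborhood of $P$. The inside of this cycle is an $\eta$-copy of $P$.

A connected spanning subgraph of $B^*$ with exactly one cycle contains at most two such pairs $(\alpha,\beta)$, one for each way of routing $\alpha$ around the cycle. Summing over the $\eta$-copies $D$ and the paths $\alpha$ just described, we conclude that

$$\sum_D\kappa_B(D)\ge\frac12\sum_\alpha\frac{\tau(B^*/\alpha)}{\tau(B^*)}\sum_\beta\mu_\alpha(\beta)\ge\frac12\,c(P,\eta,w).\qquad∎$$
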